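# Estimating Matching Size using Inner Product Queries, with a Near-Optimal Lower Bound for Multi-Pass Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner product (IP) oracle of Bishnu, Ghosh, Mishra and Paraashar multiplies one row of an unknown matrix by a chosen vector. On an adjacency matrix, with 0/1 vectors, it is the induced degree oracle. We determine its power for estimating the size of a maximum matching. The task is to decide whether an $n$-vertex graph has matching number at least $k$ or at most $k/\alpha$, where $4\le\alpha\le k\le cn$ and $c>0$ is a small absolute constant.

(i) With $w$-bit query vectors, the randomized query complexity is $n/k+\sqrt{n/\alpha}+k/(\alpha^2w)$, up to polylogarithmic factors. For constant $\alpha$ and $k=\Theta(n)$, this is $\widetilde\Theta(\sqrt n)$ for unrestricted IP queries and $\widetilde\Theta(n)$ for induced degree queries.

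(ii) With cut queries, bipartite independent set queries, or arbitrary adaptive linear queries with $O(\log n)$-bit coefficients, the complexity is $\widetilde\Theta(1+k/\alpha^2)$.

(iii) A randomized $\alpha$-approximation of the matching number that makes $p$ passes over an adversarially ordered, insertion-only stream needs $\Omega(n/(p\alpha^2\log^4n))$ bits, for $\alpha\le c\sqrt n/\log^3n$. For polylogarithmically many passes, this matches the one-pass algorithm of Assadi, Khanna and Li [SODA'17] up to polylogarithmic factors.

The main lower bound rests on an estimate for the high-order derivatives of a protocol's acceptance probability on random instances of set intersection.

## 1 Introduction

Let $G=(V,E)$ be an unknown graph on $n$ vertices, and let $\mu(G)$ be the size of its maximum matching. Estimating $\mu(G)$ within a constant factor takes $\Omega(n)$ local queries [PR07]. The reason is that a small set of dummy vertices can hide each useful edge among many useless ones.

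An induced degree query counts the neighbors of a vertex in a chosen set, so it can ignore dummies once they are known. Bishnu et al. [BGMP19] introduced this query together with its linear algebraic form, the IP query. They used them to estimate and sample edges, and asked which other graph problems benefit. We answer this question for matching size. The resulting lower bound also applies to stronger oracles and to data streams.

**Notations.** We write $[N]=\{1,\dots,N\}$, and logarithms are binary. The adjacency matrix of $G$ is $A$, and $G[S]$ is the subgraph induced by $S$. The letters $c$ and $K$ denote small and large absolute constants. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$. An $\alpha$-approximation to $\mu$ is a number in $[\mu/\alpha,\mu]$. Algorithms are randomized and adaptive, and succeed with probability at least $2/3$. We set $0/0=0$.

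### 1.1 Definition and motivation of the oracle

An $\mathrm{IP}_w$ query names a vertex $u$ and a vector $\mathbf v\in\{0,\dots,2^w-1\}^n$, and receives $\langle A_{u*},\mathbf v\rangle$. Thus $\mathrm{IP}_1$ is the induced degree query.

We write $\mathrm{IP}_\infty$ for the oracle of [BGMP19], which allows any non-negative real vector. On graphs it is equivalent to reading a whole neighborhood, because one may take $v_j=2^j$.

The edge estimation algorithms of [BGMP19] already reach the optimal bound, up to logarithms, with $w=1$. For matching size, the precision $w$ changes the complexity polynomially.

### 1.2 The problem, results and paper organization

> **Gap Matching**, in short $\mathrm{Gap}(k,\alpha)$
>
> **Input:** Parameters $k,\alpha$ and access to a graph $G$ on $n$ vertices.
>
> **Output:** Yes if $\mu(G)\ge k$, and No if $\mu(G)\le k/\alpha$.

**Theorem 1.1.** Let $4\le\alpha\le k\le cn$ and $w\in\{1,2,\dots\}\cup\{\infty\}$. The $\mathrm{IP}_w$ query complexity of $\mathrm{Gap}(k,\alpha)$ is
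$$\widetilde\Theta\left(\frac nk+\sqrt{\frac n\alpha}+\frac{k}{\alpha^2w}\right).$$

**Theorem 1.2.** Let $1\le\alpha\le c\sqrt n/\log^3n$. Suppose that an algorithm with $p$ passes and $s$ bits of memory $\alpha$-approximates $\mu(G)$ on insertion-only streams. Then
$$ps=\Omega\left(\frac{n}{\alpha^2\log^4n}\right).$$
This holds even for bipartite graphs whose edges arrive grouped by left endpoint.

| Access | Complexity | Comments |
|---|---|---|
| Induced degree | $\widetilde\Theta(n/k+\sqrt{n/\alpha}+k/\alpha^2)$ | Theorem 1.1 |
| $\mathrm{IP}_\infty$ | $\widetilde\Theta(n/k+\sqrt{n/\alpha})$ | Theorem 1.1 |
| BIS, cut, or linear queries with $O(\log n)$-bit coefficients | $\widetilde\Theta(1+k/\alpha^2)$ | Theorem 3.2, Remark 2 |
| Streams (passes times space) | $\widetilde\Omega(k/\alpha^2)$ | Theorem 3.2 |

*Table 1: The complexity of $\mathrm{Gap}(k,\alpha)$ for $4\le\alpha\le k\le cn$.*

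Section 2 discusses earlier work. Section 3 proves the lower bounds, using a communication lemma that is proved in Section 4. Section 5 gives the algorithms.

## 2 The inner product oracle compared with other models

**Queries.** With local queries, Behnezhad [Beh21] obtains a $(2+\epsilon)$-approximation in $\widetilde O(n)$ time for fixed $\epsilon$. This matches the lower bound of Parnas and Ron [PR07] up to logarithms. Full neighborhood access was studied by Tětek and Thorup [TT22] for edge and triangle problems.

A bipartite independent set (BIS) query asks whether any edge joins two given disjoint sets [BHRRS18], and a cut query counts such edges. A linear query returns $\sum_{ij}B_{ij}A_{ij}$ for a chosen matrix $B$. This includes the vector-matrix-vector queries of [RWZ20]. Each of these oracles finds a maximal matching in $\widetilde O(n)$ queries. Our results show that, with $O(\log n)$-bit coefficients, estimating its size within a constant factor is essentially as hard.

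**Streams.** Assadi, Khanna and Li [AKL17] give a one-pass $\alpha$-approximation in $\widetilde O(n/\alpha^2)$ space. They prove a one-pass $\Omega(n/\alpha^2)$ lower bound for streams with deletions.

For insertion-only streams, the randomized lower bounds that we know of concern ratios below 2:

- One pass needs $\Omega(\sqrt n)$ space for ratios below $3/2$ [EHLMO15].
- Stronger one-pass bounds hold for ratios near 1 [BS15, AKL17].
- Multi-pass bounds are known for ratios near 1 [AKSY20, AN21].

Lower bounds for large ratios are known for deterministic algorithms [CK16]. To our knowledge, it was open whether a randomized constant-factor estimate is possible in $n^{0.99}$ space, even in one pass. Theorem 1.2 rules this out for $n^{o(1)}$ passes. The adversarial order is necessary, since random order permits a polylogarithmic ratio in polylogarithmic space [KKS14, KMNT20].

**Techniques.** Our hard graphs combine the dummy vertices of [PR07] with moment matching. Moment matching was used for distinct elements in [RRSS09], and a related idea was used for matching size under edge sampling in [KMNT20].

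Razborov [Raz03] approximated acceptance probabilities by polynomials in the intersection size. His method also applies to quantum protocols, so it stops at the square root of the universe size. We need a classical bound that is nearly linear. Its first-order case is a form of the small-advantage bound for disjointness of Braverman and Moitra [BM13]. For higher orders we use the conditional independence of [BJKS04], hypercontractivity, and Klauck's idea [Kla10] of comparing with inputs that have more intersections.

## 3 Lower bounds

**Definition 3.1.** An algorithm on bipartite graphs has *row cost* at most $C$ if the following holds for every left vertex $u$. When Bob holds the neighborhood of $u$ and Alice holds all other left neighborhoods, a randomized protocol with at most $C$ bits reproduces the algorithm's output distribution.

**Theorem 3.2.** Let $2\le\alpha\le c\sqrt k/\log^3k$. Every algorithm for $\mathrm{Gap}(k,\alpha)$ on bipartite graphs with $8k$ vertices on each side has row cost $\Omega(k/(\alpha^2\log^4k))$.

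**Theorem 3.3.** Let $2\le\alpha\le k\le cn$. Then $\mathrm{Gap}(k,\alpha)$ requires $\Omega(n/k+\sqrt{n/\alpha})$ queries to $\mathrm{IP}_\infty$.

**Remark 1.** An algorithm making $t$ linear queries with $w$-bit integer coefficients has row cost $O(t(w+\log n))$, because the players can announce their parts of each sum. After padding with isolated vertices, the two theorems give all query lower bounds in Table 1 and Theorem 1.1. If $\alpha$ is above the range of Theorem 3.2, then $k/\alpha^2$ is polylogarithmic and that term needs no proof.

If a stream is grouped by left endpoint, the memory changes hands at most twice per pass. The row cost is then at most $2ps+1$. An $\alpha$-approximation solves $\mathrm{Gap}(\lfloor n/16\rfloor,2\alpha)$, so Theorem 1.2 follows.

### 3.1 Proof of Theorem 3.2

We pass from No instances to Yes instances by changing one row at a time. One of these steps must be detectable with advantage $\Omega(1/k)$. We will choose the two row distributions so that even this small advantage is expensive.

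Let $\delta_{xy}$ be the point mass at $(x,y)\in\{0,1\}^2$. For $0\le\theta\le1/6$, put
$$\sigma=\delta_{00}-\delta_{01}-\delta_{10}+\delta_{11},\qquad \mathcal P_\theta=\tfrac23\delta_{00}+\tfrac16\delta_{01}+\tfrac16\delta_{10}+\theta\sigma .$$
We view a sample of $\mathcal P_\theta^{\otimes N}$ as two sets $a,b\subseteq[N]$, held by Alice and Bob. Their marginal laws do not depend on $\theta$, and $\mathbb E|a\cap b|=\theta N$.

**Lemma 3.4 (Smoothness).** Let $N\ge2$ and $C,r\ge1$. Let $F(\theta)$ be the acceptance probability under $\mathcal P_\theta^{\otimes N}$ of a randomized protocol with at most $C$ bits. For $0\le\theta\le1/12$,
$$\frac{|F^{(r)}(\theta)|}{r!}\le\big(Kr(C+r\log N)\log N\big)^r .$$

The proof is in Section 4. The next lemma is a variant of Špalek's dual polynomial for OR [Špa08].

**Lemma 3.5.** For real $M\ge2$ and integer $r\ge2$, there are distributions $\nu_0,\nu_1$ on $[0,Mr^2]$ that have equal moments of every order below $r$, and satisfy $\nu_0(\{0\})\ge1-7/M$ and $\nu_1(\{1\})\ge1-7/M$.

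*Proof.* Put $d=r-1$ and take the $r+1$ nodes $0,1,M,4M,\dots,d^2M$. Give node $x$ a weight proportional to $\prod_{y\ne x}(x-y)^{-1}$, scaled so that $0$ has weight 1. These are divided-difference weights, so they annihilate every polynomial of degree below $r$. The node $1$ has negative weight. The weight of $i^2M$ has absolute value
$$\frac1{Mi^2-1}\prod_{j\in[d]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac1{Mi^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac4{Mi^2}.$$
These values sum to at most $7/M$. The positive and negative parts have the same total mass, which is at least 1. Normalize them to obtain $\nu_0$ and $\nu_1$. ∎

*Proof of Theorem 3.2.* Set
$$\ell=8k,\qquad M=120\alpha,\qquad N=\lfloor\ell/M\rfloor,\qquad r=\lceil\log\ell\rceil+4.$$
The hypothesis on $\alpha$ makes $N$ large and ensures $Mr^2/N\le1/12$. Call the left vertices rows and the right vertices columns.

**The graphs.** Draw $(a,b)\sim\mathcal P_\theta^{\otimes N}$ and a uniformly random injection $\pi$ from $[N]$ to the columns. Put $D=\pi([N]\setminus a)$. The law of $D$ does not depend on $\theta$. Let $\mathcal R_\theta(D)$ be the conditional law of $\pi(b)$ given $D$. A set drawn from $\mathcal R_\theta(D)$ has $\mathrm{Bin}(N-|D|,6\theta)$ elements outside $D$, placed uniformly at random.

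For $0\le u\le\ell$, define a random graph $\mathcal G_u$ as follows. First draw the dummy set $D$. Then each row $i$ independently draws a number $\lambda_i$, from $\nu_1$ if $i\le u$ and from $\nu_0$ otherwise. It draws its neighborhood from $\mathcal R_{\lambda_i/N}(D)$.

**The gap.** The columns in $D$ and the rows with $\lambda_i\ne0$ form a vertex cover. In $\mathcal G_0$, a Chernoff bound shows that with probability at least $0.99$ this cover has size at most $N+14\ell/M\le k/\alpha$.

In $\mathcal G_\ell$, we have $N-|D|\ge N/12$ except with probability $e^{-\Omega(N)}$. Fix such a $D$. Each row independently has a neighbor outside $D$ with probability at least $(1-7/M)(1-e^{-1/2})\ge1/3$. A random one of those neighbors is uniform among at least $\ell/2$ columns.

Now match the rows greedily. While fewer than $k=\ell/8$ rows are matched, the next row succeeds with probability at least $1/4$. Hence $\mu\ge k$ with probability at least $0.99$.

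**The hybrid step.** The algorithm's acceptance probabilities on $\mathcal G_0$ and $\mathcal G_\ell$ differ by at least $1/4$. So for some $u$, those on $\mathcal G_{u-1}$ and $\mathcal G_u$ differ by at least $1/(4\ell)$.

Given $a$ and $b$, the players choose $\pi$ publicly. Bob takes $\pi(b)$ as row $u$. Alice computes $D$ and samples all the other rows as in $\mathcal G_u$. They then simulate the algorithm with $C$ bits, where $C$ is its row cost. The acceptance probability $F$ of this protocol satisfies
$$\left|\mathbb E_{\lambda\sim\nu_1}F(\lambda/N)-\mathbb E_{\lambda\sim\nu_0}F(\lambda/N)\right|\ge\frac1{4\ell}.$$

Expand $F$ at $0$. The terms of degree below $r$ cancel by Lemma 3.5. By Taylor's theorem and Lemma 3.4, the left side is at most $2\beta^r$, where
$$\beta=Kr(C+r\log N)\log N\cdot\frac{Mr^2}{N}.$$
Since $2\cdot2^{-r}<1/(4\ell)$, we must have $\beta>1/2$. Therefore $C+r\log N=\Omega(k/(\alpha^2\log^4k))$. The hypothesis on $\alpha$ lets us drop the term $r\log N$. ∎

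### 3.2 Proof of Theorem 3.3

Distinguishing the empty graph from a randomly placed matching of size $k$ takes $\Omega(n/k)$ queries.

For the other term, fix a deterministic algorithm that queries $t\le c'\sqrt{n/\alpha}$ distinct vertices. Here $c'$ is small relative to a large constant $B$. Put
$$q=\frac{k}{100\alpha n},\qquad\rho=\frac1{2t},\qquad\theta=\frac{Bk}{n^2},\qquad\kappa=\frac{\theta}{q\rho}=\frac{200Bt\alpha}{n}.$$
Then $t\kappa$ is as small as we wish, and $n\theta\le1$ because $k\le cn$.

Each vertex is independently a dummy with probability $q$, and is ordinary otherwise. A pair containing a dummy is an edge with probability $\rho$. A pair of ordinary vertices is an edge with probability $0$ in the No distribution and $\theta$ in the Yes distribution.

In the No distribution the dummies form a vertex cover, so $\mu\le k/\alpha$ with probability at least $0.99$. In the Yes distribution, with probability at least $0.99$ there are two disjoint groups of $\lfloor n/4\rfloor$ ordinary vertices. Match the first group greedily into the second. Until $k$ edges are found, each step succeeds with probability at least $\theta n/16$. For large $B$, this gives $\mu\ge k$ with probability at least $0.98$.

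Let each query reveal the vertex's type as well as its neighborhood. Given the history, the types of the unqueried vertices are independent. Suppose that $s$ ordinary vertices have been queried and that $j$ of them are adjacent to an unqueried vertex $v$. Under Yes, the odds that $v$ is ordinary are
$$\frac{1-q}{q}\left(\frac\theta\rho\right)^{j}\left(\frac{1-\theta}{1-\rho}\right)^{s-j}.$$
Under No, the same formula holds with $\theta=0$. Let $\pi_v$ and $\pi'_v$ be the probabilities that $v$ is a dummy under No and Yes. Since $(1-\rho)^s\ge1/2$:

- If $j\ge1$, then $\pi_v=1$ and $1-\pi'_v\le2\kappa$.
- If $j=0$, then $q/2\le\pi_v\le q$ and $0\le\pi'_v-\pi_v\le\kappa q^2$.

We bound $\mathrm{KL}(\text{No}\,\|\,\text{Yes})$ for the transcript by the chain rule. We use the fact that Bernoulli laws with means $x$ and $y$ have divergence $O((x-y)^2/(y(1-y)))$.

Revealing a type contributes $O(\kappa)$. The new pairs at a dummy contribute nothing. The new pairs at an ordinary vertex are independent. The pair to $v$ is an edge with probability $\pi_v\rho$ under No and $\pi'_v\rho+(1-\pi'_v)\theta$ under Yes.

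- If $j=0$, these probabilities differ by at most $2\theta$. The pair contributes $O(\theta^2/(q\rho))=O(\kappa\theta)$.
- If $j\ge1$, the pair contributes $O(\kappa^2\rho)$. Under No, such vertices are dummies, so their expected number is at most $qn$.

One query therefore contributes $O(\kappa+n\kappa\theta+qn\kappa^2\rho)=O(\kappa)$ in expectation. The total is $O(t\kappa)$. By Pinsker's inequality, the algorithm cannot distinguish the two distributions. ∎

## 4 Smoothness of communication protocols

We use the following consequence of hypercontractivity, derived in Appendix A. If $h$ is a $[0,1]$-valued function on a Boolean cube with uniform mean $m$, then for $j\ge0$ and $L\ge2$,
$$\frac1m\sum_{|W|=j}\widehat h(W)^2\le4L^j\,(m+2^{-L}).\tag{1}$$

### 4.1 Adding intersections to a rectangle

Let $\mathcal Q_\theta=\frac13(\delta_{00}+\delta_{01}+\delta_{10})+\theta\sigma$. The next lemma is a quantitative form of Razborov's corruption lemma [Raz92].

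**Lemma 4.1.** Let $f,g$ be $[0,1]$-valued functions on the subsets of a finite set. Let $H(\theta)=\mathbb E f(X)g(Y)$, where the coordinates of $(X,Y)$ are independent with law $\mathcal Q_\theta$. For $L\ge2$,
$$H(0)\le e\left(H\left(\tfrac1{144L}\right)+2^{-L}\right).$$

*Proof.* All non-negative reals $f_0,f_1,g_0,g_1$ satisfy
$$(f_1-f_0)(g_1-g_0)\ge-3\left[\frac{(f_1-f_0)^2}{f_0+f_1}\,g_0+\frac{(g_1-g_0)^2}{g_0+g_1}\,f_0\right].\tag{2}$$
To check this, we may assume by symmetry that $x=f_1-f_0>0$ and $y=g_0-g_1>0$. If $f_1\ge2f_0$, the first term in the bracket is at least $xy/3$. Otherwise, the AM–GM inequality bounds the bracket below by $2xy/\sqrt6$.

For $\theta\le1/6$, we can generate $\mathcal Q_\theta$ from a random label:

- With probability $1/3$ the label is $\mathsf A$. The first bit is uniform and the second is $0$.
- With probability $1/3$ the label is $\mathsf B$, and the roles are reversed.
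- Otherwise, the label specifies both bits.

Given all the labels $\omega$, the sets $X$ and $Y$ are independent. Write $f_\omega,g_\omega$ for the conditional means of $f$ and $g$.

Differentiation gives $H'(\theta)=\sum_j\mathbb E\,(f_1-f_0)(g_1-g_0)$. Here the expectation is over the labels outside $j$, and $f_z,g_z$ are the conditional means with bit $j$ set to $z$.

Given $\omega$, let $h$ be $f$ viewed as a function of the $\mathsf A$-coordinates. If $j$ has label $\mathsf A$, then $(f_1-f_0)^2/(f_0+f_1)=2\widehat h(\{j\})^2/f_\omega$ and $g_0=g_\omega$. By (1),
$$\sum_j\mathbb E\,\frac{(f_1-f_0)^2}{f_0+f_1}g_0=6\,\mathbb E_\omega\Big[g_\omega\sum_{j:\,\omega_j=\mathsf A}\frac{\widehat h(\{j\})^2}{f_\omega}\Big]\le24L\big(H(\theta)+2^{-L}\big).$$
The other term in (2) is symmetric. Thus $H'\ge-144L(H+2^{-L})$, and integration finishes the proof. ∎

### 4.2 Proof of Lemma 3.4

**Reductions.** By averaging, we may assume that the protocol is deterministic.

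We may also assume that $\theta=0$. Indeed, $\mathcal P_\theta=(1-6\theta)\mathcal P_0+6\theta\mathcal P_{1/6}$. Let $Z$ contain each coordinate independently with probability $1-6\theta$. Then
$$\frac{F^{(r)}(\theta)}{r!}=(1-6\theta)^{-r}\,\mathbb E_Z\sum_{T\subseteq Z,\ |T|=r}\big(\sigma^{\otimes T}\otimes\mathcal P_0^{\otimes Z\setminus T}\otimes\mathcal P_{1/6}^{\otimes[N]\setminus Z}\big)(\text{accept}).$$
Once the inputs outside $Z$ are fixed, the sum is the $r$-th Taylor coefficient at $0$ of a protocol on $Z$. The prefactor is at most $2^r$. The argument below uses $N$ only as an upper bound on the number of coordinates.

**Notation.** Put $L=C+r\log N$. The protocol partitions the inputs into at most $2^C$ rectangles $R$, with indicators $f_R(a)g_R(b)$. We often omit the subscript.

For disjoint sets $X$ and $U$, let $f[X;U]$ be the mean of $f(a\cup U)$ over uniform $a\subseteq X$. Let $f[X]=f[X;\emptyset]$. For $T$ disjoint from $X$, define
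$$\partial_Tf[X]=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f[X;U],\qquad f^*(X,T)=\sum_{U\subseteq T}f[X;U],\qquad\Phi_f(X,T)=\frac{(\partial_Tf[X])^2}{f^*(X,T)}.$$
Use the same notation for $g$.

Let $\mathbb E_T$ denote the expectation in which each coordinate outside $T$ independently joins $X$, joins $Y$, or joins neither, with probability $1/3$ each. Uniform subsets of $X$ and $Y$ then have law $\mathcal P_0$ on those coordinates. Consequently
$$\frac{|F^{(r)}(0)|}{r!}\le\sum_R\sum_{|T|=r}\mathbb E_T\big|\partial_Tf[X]\,\partial_Tg[Y]\big| .$$
By AM–GM, $|\partial_Tf\,\partial_Tg|\le\frac12(\Phi_fg^*+\Phi_gf^*)$. By symmetry, it suffices to bound
$$\Sigma=\sum_R\sum_{|T|=r}\mathbb E_T\,\Phi_f(X,T)\,g^*(Y,T).$$
We split $T$ into the coordinates that Bob's side of the rectangle nearly forces to be 1, and the rest. Inequality (1) controls the rest, and Lemma 4.1 controls the forced coordinates.

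**Step 1: the forced coordinates.** If $g[Y]>0$, draw $b\subseteq Y$ with probability proportional to $g(b)$, and let
$$J_R(Y)=\{j\in Y:\Pr(j\in b)\ge3/4\}.$$
If $g[Y]=0$, let $J_R(Y)=\emptyset$. Each $j\in J_R(Y)$ has a Fourier coefficient of magnitude at least $g[Y]/2$ on the cube of subsets of $Y$. So (1) gives
$$g[Y]\ge2^{-L}\ \Longrightarrow\ |J_R(Y)|\le32L.\tag{3}$$

Suppose that $g^*(Y,T)>0$, and choose $U\subseteq T$ to maximize $g[Y;U](4r)^{-|U|}$. Then
$$g^*(Y,T)\le(1+4r)^rg[Y;U]\le(10r)^rg[Y\cup U].$$
Maximality also gives
$$\sum_{U'\subseteq U}g[Y;U']\le\left(1+\tfrac1{4r}\right)^rg[Y;U]\le\tfrac43\,g[Y;U].$$
Thus a subset of $Y\cup U$ drawn proportionally to $g$ contains all of $U$ with probability at least $3/4$. In particular, $U\subseteq J_R(Y\cup U)$. Writing $\bar g(Y,U)=g[Y\cup U]\,\mathbf 1\{U\subseteq J_R(Y\cup U)\}$, we obtain
$$g^*(Y,T)\le(10r)^r\sum_{U\subseteq T}\bar g(Y,U).\tag{4}$$
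Note that $\bar g(Y,U)$ does not depend on $T\setminus U$.

**Step 2: the other coordinates.** Fix $U$ of size $i$, and write $T=U\sqcup W$ with $|W|=j=r-i$. Under $\mathbb E_U$, the event $W\subseteq X$ has probability $3^{-j}$. Therefore
$$\sum_{W}\mathbb E_{U\cup W}\big[\Phi_f(X,U\cup W)\,\bar g(Y,U)\big]=3^j\,\mathbb E_U\Big[\bar g(Y,U)\sum_{W\subseteq X,\ |W|=j}\Phi_f(X\setminus W,U\cup W)\Big].$$

For $U'\subseteq U$, define $h_{U'}(a)=f(a\cup U')$ on subsets $a\subseteq X$. Then $\partial_Tf[X\setminus W]$ is a signed sum of the numbers $2^j\widehat{h_{U'}}(W)$. Also $f^*(X\setminus W,T)=2^j\sum_{U'}f[X;U']$. By Cauchy–Schwarz and (1),
$$\sum_W\Phi_f(X\setminus W,U\cup W)\le2^j\sum_{U'\subseteq U}\sum_W\frac{\widehat{h_{U'}}(W)^2}{f[X;U']}\le4\cdot2^rL^j\big(f[X\cup U]+2^{-L}\big).$$

Combine this with (4). By (3), discarding the term $2^{-L}$ and the cases with $|J_R|>32L$ changes each expectation of $(f[X\cup U]+2^{-L})\bar g(Y,U)$ by at most $2\cdot2^{-L}$. For each $i$, there are at most $2^CN^r=2^L$ pairs $(R,U)$. Hence
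$$\Sigma\le4(60r)^r\sum_{i=0}^rL^{r-i}(\Gamma_i+2),\tag{5}$$
where
$$\Gamma_i=\sum_R\sum_{|U|=i}\mathbb E_U\Big[f[X\cup U]\,\bar g(Y,U)\,\mathbf 1\{|J_R(Y\cup U)|\le32L\}\Big].$$

**Step 3: bounding $\Gamma_i$.** Consider the triples $\tau=(R,J,U)$ with $U\subseteq J$, $|U|=i$ and $|J|\le32L$. There are at most $2^{L'}$ of them, where $L'=33L\log(N+1)$. For arbitrary sets $X$ and $Y$, define
$$\varphi_\tau(X)=f_R[X]\,\mathbf 1\{X\cap J=U\},\qquad\psi_\tau(Y)=g_R[Y]\,\mathbf 1\{J_R(Y)=J\}.$$
Given $R$, $X$ and $Y$, at most one triple contributes. Since the rectangles partition the inputs,
$$\sum_\tau\varphi_\tau(X)\psi_\tau(Y)\le\sum_Rf_R[X]\,g_R[Y]=1.\tag{6}$$

Let $H_\tau(\theta)=\mathbb E\,\varphi_\tau(X\cup U)\psi_\tau(Y\cup U)$, where $(X,Y)$ has law $\mathcal Q_\theta$ on each coordinate outside $U$. At $\theta=0$, this expectation is $\mathbb E_U$, and $X$ and $Y$ are disjoint. Then $J\subseteq Y\cup U$ implies $(X\cup U)\cap J=U$. It follows that $\Gamma_i=\sum_\tau H_\tau(0)$.

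Now average (6) with $\mathcal Q_\theta$ on all coordinates. The event $U\subseteq X\cap Y$ has probability $\theta^i$, so $\theta^i\sum_\tau H_\tau(\theta)\le1$. Taking $\theta=1/(144L')$ and applying Lemma 4.1 to each triple gives
$$\Gamma_i\le e\big((144L')^i+1\big).$$
Substitution in (5) yields $\Sigma\le(KrL\log N)^r$. ∎

## 5 Algorithms for estimating matching size

The following theorem completes the proof of Theorem 1.1.

**Theorem 5.1.** For $4\le\alpha\le n$ and $1\le k\le n$, $\mathrm{Gap}(k,\alpha)$ can be solved with $\widetilde O(n/k+\sqrt{n/\alpha}+k/(\alpha^2w))$ queries to $\mathrm{IP}_w$.

We use three tools. The first is the observation of [BGMP19] that $O(\log n)$ induced degree queries simulate a degree or neighbor query in any known induced subgraph. The other two follow.

**Observation 5.2.** If $u$ has $d$ neighbors in a known set $S$, they can be listed with $\widetilde O(1+d/w)$ queries.

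*Proof.* Identify $V$ with $[n]$. One query finds $d$. If $w=O(\log n)$, use binary search. Otherwise, fix a prime $P\in(n,2n]$. By Newton's identities, the neighbors are determined by their first $d$ power sums modulo $P$. Each power sum is obtained from an inner product whose value has $O(\log n)$ bits. We can pack $\Omega(w/\log n)$ of them into disjoint bit positions of one query. ∎

**Lemma 5.3** ([Beh21, Theorem 3.5 and Lemma 4.1]). Let a graph have $n'$ vertices and $m'$ edges. Let $\mathcal M$ be its greedy maximal matching under a uniformly random edge order. With $\widetilde O(1+m'/n')$ degree and neighbor queries in expectation, one can output a bit with mean $2\mathbb E|\mathcal M|/n'$, up to an additive $1/\mathrm{poly}(n')$.

### 5.1 Algorithm for the basic test

**Lemma 5.4.** For $0<h\le k/4$ and $k\le n$, one can distinguish $\mu\ge k$ from $\mu\le h$ with error at most $1/10$, using $\widetilde O(n/k+\sqrt{nh/k}+h/w)$ queries.

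The algorithm grows a fractional matching, estimating vertex loads from samples as in [GGKMR18]. The sampled rows give estimates for all vertices at once, so the set of unsaturated vertices is known explicitly. Once that set induces a graph of small degree, we switch to Lemma 5.3.

Set $\delta=1/100$, $\Delta=\min\{n,\sqrt{nk/h}\}$ and $x_t=(1+\delta)^t/n$. Let $t^*$ be the first $t\ge0$ with $x_t\ge1/\Delta$. Put $\eta_0=x_0$ and $\eta_t=x_t-x_{t-1}$ for $t\ge1$. Let $\Lambda=K\log^3n$.

> **Algorithm 1**
>
> 1. Set $S_0=V$, and set $\hat y_v=0$ for every $v$.
> 2. For $t=0,\dots,t^*$:
>    - Sample each vertex of $S_t$ with probability $p_t=\min\{1,\Lambda x_t\}$, and list its neighbors in $S_t$.
>    - For each $v\in S_t$, increase $\hat y_v$ by $\eta_t/p_t$ times its number of sampled neighbors.
>    - Set $S_{t+1}=\{v\in S_t:\hat y_v\le1-3\delta\}$.
> 3. Let $S=S_{t^*+1}$. Define $G'$ from $G[S]$ by replacing each $v$ with $b_v=\lfloor(1-\hat y_v)/\delta\rfloor-1$ copies and joining the copies of adjacent vertices. Pad $G'$ with isolated vertices to have $n/\delta$ vertices.
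> 4. Use $\lceil Kn/k\rceil$ independent runs of Lemma 5.3 on $G'$ to estimate
> $$Z=\sum_{v:\,\hat y_v\ge\delta}\hat y_v+2\delta\,\mathbb E|\mathcal M|.$$
> Answer Yes if the estimate exceeds $0.86k$, and No otherwise.

*Proof of Lemma 5.4.* **Loads.** For the analysis, add weight $\eta_t$ to every edge of $G[S_t]$ in round $t$. Let $y_v$ be the total weight at $v$. We claim that, with high probability, $y_v\le1$ and $|\hat y_v-y_v|\le\delta^2$ throughout.

Round $0$ gives load at most 1. Before a later round $t$, each $v\in S_t$ has $y_v\le1-2\delta$, and its load then grows by at most $\delta y_v$. The estimate of each increment is unbiased. It is either exact, or a sum of independent terms in $[0,1/\Lambda]$ with total mean at most 1. By a Chernoff bound, its error is at most $\delta^2/(t^*+1)$ with high probability. This proves the claim by induction. In particular, $G[S_t]$ has maximum degree at most $1/x_t$.

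**Correctness.** Fix any maximal matching $\mathcal M$ of $G'$. For each of its edges, add weight $\delta$ to the corresponding edge of $G$. Since $y_v+\delta b_v\le1$, the result is a fractional matching. Its total weight is at most $3\mu/2$, so the loads sum to at most $3\mu$. Also, $\hat y_v\ge\delta$ implies $y_v\ge(1-\delta)\hat y_v$. Hence $Z\le3\mu/(1-\delta)$.

The vertices outside $S$, together with those whose copies are all matched, form a vertex cover of $G$. Each of them contributes at least $1-3\delta$ to $\sum_{\hat y_v\ge\delta}\hat y_v+2\delta|\mathcal M|$. Hence $Z\ge(1-3\delta)\mu$.

Thus $Z\ge0.97k$ when $\mu\ge k$, and $Z\le0.76k$ when $\mu\le h$. The estimate in Step 4 has variance $O(kZ/K)$, up to negligible terms. Chebyshev's inequality separates the two cases.

**Queries.** Suppose that $\mu\le h$. Then $G$ has a vertex cover of size at most $2h$, so $G[S_t]$ has at most $2h/x_t$ edges. In expectation, round $t$ samples $O(\Lambda n/\Delta)$ vertices and lists at most $4\Lambda h$ neighbors. By Observation 5.2, Step 2 costs $\widetilde O(n/\Delta+h/w)$ queries.

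The graph $G'$ has $O(h\Delta)$ edges. Its degree and neighbor queries cost $O(\log n)$ induced degree queries each, since the known numbers $b_v$ take $O(1)$ values. So Step 4 costs $\widetilde O(n/k+h\Delta/k)$ queries in expectation.

These costs sum to the stated bound. If the algorithm exceeds a large constant multiple of that bound, stop and answer Yes. This adds only a small error when $\mu\le h$, and no error when $\mu\ge k$. ∎

### 5.2 Proof of Theorem 5.1

We subsample vertices, following [AKL17]. Put
$$\gamma=1600\max\{1/\alpha,\ \sqrt{n\alpha}/k\}.$$
Then
$$\frac{\gamma k}{\alpha w}=O\left(\frac k{\alpha^2w}+\sqrt{\frac n\alpha}\right).\tag{7}$$
If $\gamma\ge1$, apply Lemma 5.4 with $h=k/\alpha$ and use (7).

Otherwise, keep each vertex independently with probability $\gamma$. Since $\alpha\le n$, we have $\gamma^2k\ge1600^2$. Each of the following holds with probability at least $0.99$:

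- At most $100\gamma n$ vertices are kept.
- If $\mu\ge k$, the induced subgraph has a matching of size at least $k'=\gamma^2k/2$.
- If $\mu\le k/\alpha$, at most $h'=200\gamma k/\alpha$ vertices of a fixed minimum vertex cover are kept.

Give up if the first event fails, and answer No if fewer than $k'$ vertices are kept. Otherwise, since $k'/h'=\gamma\alpha/400\ge4$, Lemma 5.4 applies to the induced subgraph. It uses
$$\widetilde O\left(\frac n{\gamma k}+\sqrt{\frac n\alpha}+\frac{\gamma k}{\alpha w}\right)$$
queries. The first term is at most $\sqrt{n/\alpha}$, and (7) bounds the last. ∎

**Remark 2.** For BIS queries, and hence for cut and linear queries, subsample at rate $\gamma=1600\max\{1/\alpha,1/\sqrt k\}$. Then grow a matching greedily until it is maximal or has at least $k'/2$ edges. This separates the two cases, and each edge costs $O(\log n)$ queries. If $\gamma\ge1$, do the same in $G$ with target $k/2$. The total is $\widetilde O(1+k/\alpha^2)$.

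**Remark 3.** Run an amplified version of Theorem 5.1 on decreasing powers of two $k\le n$, and output $k/\alpha$ at the first Yes. For any graph with an edge, this gives a $2\alpha$-approximation using $\widetilde O(n/\mu+\sqrt{n/\alpha}+n/(\alpha^2w))$ queries, with high probability.

## 6 Conclusion and discussions

For matchings of linear size and a constant gap of at least 4, inner products with $\sqrt n$-bit entries save a quadratic factor over local queries. Linear queries with $O(\log n)$-bit coefficients save at most logarithmic factors, however many rows they combine. The lower bound needs only a cheap simulation across a single row, which is why it also covers multi-pass streams.

**Open questions.**

- What is the $\mathrm{IP}_\infty$ query complexity for ratios below 2?
- Can the factor $\log^4n$ in Theorem 1.2 be removed?
- Does Theorem 1.2 hold when the stream presents the adjacency lists of both sides of the bipartite graph?

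## A Probability results

For a real function $h$ on the subsets of a finite set, let $\widehat h(W)=\mathbb E_a\,h(a)(-1)^{|a\cap W|}$, where $a$ is uniform.

**Lemma A.1** (Bonami–Beckner; see [OD14, Chapter 9]). For $0\le\rho\le1$,
$$\sum_W\rho^{|W|}\widehat h(W)^2\le\big(\mathbb E|h|^{1+\rho}\big)^{2/(1+\rho)}.$$

*Proof of (1).* Take $\rho=1/L$. Since $0\le h\le1$, the right side of Lemma A.1 is at most $m^{2/(1+\rho)}\le m^{2-2/L}$. So the left side of (1) is at most $L^jm^{1-2/L}$. If $m\ge2^{-L}$, then $m^{1-2/L}\le4m$. Otherwise, $m^{1-2/L}\le4\cdot2^{-L}$. ∎
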